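# Replicable Conformal Prediction with Uncoordinated Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding a conformal threshold on a shared random grid lets two analysts deploy the same classifier with probability $1-\rho$, at a factor of order $\rho^{-2}$ in calibration size. The analysts may hold different amounts of data, but the grid is fixed in advance, so accuracy stops improving as the data grow. We determine the cost of removing this restriction. Suppose analysts whose sample sizes differ by a factor of at most $\lambda$ must agree, and coverage must approach its target at the root-$n$ rate with confidence $1-\delta$. For fixed $\lambda>1$ and $\rho\to0$, the optimal factor in calibration size is

$$(8+o(1))\,\frac{\lambda+1}{(\sqrt\lambda-1)^2}\,\log(1/\rho)\;\lambda^{(1-\delta)/\rho}.$$

The cost is exponential in $1/\rho$, and it returns to order $\rho^{-2}$ exactly when $\lambda=1+O(\rho)$. The optimum is attained by rounding a confidence interval on a random hierarchy of grids. This rule keeps finite-sample marginal coverage and needs no pilot or density bound. Without a seed, two-element lists shared by sizes $n$ and $n+1$ rule out uniform consistency, while three-element lists allow the root-$n$ rate.

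## 1 Introduction

Split conformal prediction turns a frozen score $s$ into the classifier $\mathcal C_\tau(x)=\{y:s(x,y)\le\tau\}$, with $\tau$ chosen on $n$ held-out points to give coverage $1-\alpha$ (Vovk et al., 2005; Lei et al., 2018). Papamichalis, Ruane and Papamichalis (2026), cited below as PRP, ask when independent calibrations return the same $\tau$. Their procedure ReCal rounds upward on a shared random grid. It achieves agreement probability $1-\rho$ and coverage error $\varepsilon$ with order $\alpha(1-\alpha)/(\varepsilon\rho)^2$ points, and they prove a lower bound of that order.

The parties in their applications seldom hold equal amounts of data. An auditor may have fewer labels than a vendor, and the hospitals in their experiments calibrate on between 120 and 200 patients. PRP show that unequal sizes are harmless when everyone uses one grid width (their Corollary 2). That width then limits the accuracy, however much data arrive. They also give a root-$n$ rule whose width shrinks with $n$ (their Proposition 3), but under it analysts of different sizes round on different grids.

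**Questions.** First, can one protocol both improve with the sample size and agree across sample sizes? Second, what is the exact cost? Third, does the seedless guarantee of PRP, a common list of two classifiers, extend to such a protocol?

**Answers.** Such protocols exist, at exponential cost. If sizes within a factor $\lambda$ must agree, then multiplying the data by $\lambda^{1/(2\rho)}$ gains only a constant factor in accuracy over ReCal at the starting size (Theorem 1). A multiscale rounding rule attains the root-$n$ rate (Theorem 2), and a lower bound matches it, including the leading constant (Theorem 3). For small $\rho$ and bounded $\lambda\ge1$, coverage inflation $e\to0$ costs

$$n\;\asymp\;\frac{\alpha(1-\alpha)}{e^2}\cdot\frac{\lambda^{(1-\delta)/\rho}\,\log\big(2+\rho^{-1}\log\lambda\big)}{(\rho+\log\lambda)^2}$$

calibration points (Corollary 1). At $\lambda=1$ this is the order found by PRP. Without a seed, the optimal list size rises from two to three (Theorem 4).

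**What an agreed sample size provides.** ReCal shares two things: a seed, and a resolution matched to an anticipated sample size. PRP show that the first is necessary. Our results measure the value of the second. For $\lambda=2$ and $\delta=.05$, the exponential factor is about $724$ at $\rho=.1$ and $2^{95}$ at $\rho=.01$. Analysts who can register a target accuracy beforehand avoid this factor.

**Contributions.** **(C1)** A finite-sample limit, with explicit constants, on the benefit of additional data (Theorem 1). **(C2)** An asymptotically optimal calibrator for uncoordinated sizes and a matching lower bound (Theorems 2 and 3, Corollary 1). **(C3)** The optimal seedless list size in this setting (Theorem 4).

## 2 Related work

**Replicability.** Impagliazzo et al. (2022) introduced the definition, randomized rounding of statistical queries, and the $\rho^{-2}$ lower bound for coins. Bun et al. (2023) relate replicability to privacy, and Banihashem et al. (2026) study its composition. Hopkins et al. (2024) connect replicable mean estimation to isoperimetry. Our lower bound is also isoperimetric, with $\log n$ as an additional coordinate. These works compare runs under one sampling protocol. We know of no earlier bound on the cost of agreement across sample sizes.

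Topological lower bounds on list size appear in Dixon et al. (2023), Chase et al. (2023) and Blondal et al. (2026). Chen et al. (2026) determine the trade-off between list size and sample size for coins, up to logarithmic factors. In Theorem 4 the parameter is one-dimensional, and the second dimension of the obstruction is the sample size.

**Conformal prediction.** PRP is the closest work. We use its setting, its margin condition, and its observation that upward rounding preserves validity. The single-size step of Theorem 1 adapts the transition-width proof of its Theorem 3. Training-conditional coverage is studied by Vovk (2012).

**Multiscale rounding.** Randomly shifted hierarchies of grids (Arora, 1998) and randomized geometric scales (Fakcharoenphol et al., 2004) are standard in approximation algorithms. We apply them to a confidence interval in place of a point estimate. The three-element construction is Lebesgue's brick-wall covering, with rows indexed by sample size.

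## 3 Preliminaries: calibration across sample sizes

**Split conformal.** The scores $S_1,\dots,S_n$ are i.i.d. with continuous distribution function $F$, so the threshold $\tau$ has coverage $F(\tau)$. Fix $\alpha,\delta\in(0,1)$ and write

$$p=1-\alpha,\qquad q=F^{-1}(p),\qquad k=\lceil p(n+1)\rceil,\qquad \sigma_n=\sqrt{\alpha(1-\alpha)/n}.$$

Every threshold $\tau\ge S_{(k)}$ has marginal coverage at least $p$. Call $F$ *regular* if it has a density near $q$ that is continuous and positive at $q$. Throughout, $Z,Z'$ are independent standard normals, with density $\phi$ and upper tail $\bar\Phi$.

**Replicability.** A *calibrator* is a sequence of measurable rules $\tau_n=\mathcal A_n(S_1,\dots,S_n;R)$, all using one seed $R$. Private randomness is also allowed. Let $d_F(n,n')$ be the probability that runs on independent samples of sizes $n$ and $n'$ return different thresholds.

**Definition 1 (Replicability across sizes).** Let $\rho\in(0,1)$ and $\lambda\ge1$. A calibrator is *$(\rho,\lambda)$-replicable at $F$* if

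$$\limsup_{n\to\infty}\ \max_{n\le n'\le\lambda n}d_F(n,n')\le\rho .$$

It has *width $K$ at $F$* if

$$\liminf_{n\to\infty}\ \mathbb P\big[p\le F(\tau_n)\le p+K\sigma_n\big]\ge1-\delta .$$

Let $K_*=K_*(\rho,\lambda,\delta)$ be the infimum of the $K$ for which one calibrator has both properties at every regular $F$.

Width $K$ corresponds to $K^2\alpha(1-\alpha)/e^2$ points for a small inflation $e$, so $K_*^2$ is the factor in calibration size. We abbreviate

$$\ell=\log\lambda,\qquad \chi=\frac{\ell}{\rho},\qquad c_\lambda=\frac{\sqrt{\lambda+1}}{\sqrt\lambda-1}\quad(c_1=\infty).$$

**The hard family.** For $0<a\le\min(\alpha,p)/2$ and $\theta\in\Theta=[-a/2,a/2]$, let $P_\theta$ be uniform on each of

$$[0,p-a),\qquad[p-a,p+a],\qquad(p+a,1],$$

with respective masses $p-a+\theta$, $2a$ and $\alpha-a-\theta$. Write $\mathcal Q_a$ for this family, and $\mathcal Q$ when $a=\min(\alpha,p)/2$. The density equals one within $a/2$ of the quantile, and

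$$F_\theta(v)=p+b\iff v=p-\theta+b\qquad(|b|\le a/2).\tag{1}$$

Every member is therefore regular and satisfies the margin condition of PRP with density ratio $\kappa=1$.

All our lower bounds use these laws. They also apply when only the classifiers must agree: for the score $s(x,y)=x$ on $[0,1]$, equal classifiers have equal thresholds after clipping to $[0,1]$.

## 4 Agreement across sizes delays the benefit of data

We begin with a finite-sample bound that assumes no rate of convergence.

**Theorem 1 (Accuracy plateau).** Let $n_0\le n_1\le\dots\le n_j$. Suppose that, for every $F\in\mathcal Q$,

$$d_F(n_0,n_0)\le\rho,\qquad d_F(n_{i-1},n_i)\le\rho\quad(1\le i\le j),\qquad \mathbb P\big[|F(\tau_{n_j})-p|\le\varepsilon\big]\ge1-\delta .$$

If $\gamma:=1-\delta-j\rho>5\rho$, then

$$\varepsilon\ \ge\ \gamma\,\min\Big\{\frac{\sigma_{n_0}}{25\rho},\ \frac{\min(\alpha,1-\alpha)}{20}\Big\}.$$

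(Proof: Appendix A.)

The bound involves only the smallest sample size. With probability at least $1-j\rho$ the largest analyst returns the threshold of the smallest, so the smallest must be accurate too.

ReCal already achieves error $O(\sigma_{n_0}/\rho)$ on $\mathcal Q$ at large $n_0$. For $\delta\le1/4$ and $\rho<1/20$, a further $\lfloor1/(2\rho)\rfloor$ doublings of the data improve this by at most a constant factor. As an example, take $\rho=.01$, $\delta=.05$ and agreement at every doubling. Then $2^{45}n_0$ points still leave an error of at least $\min\{2\sigma_{n_0},\min(\alpha,p)/40\}$.

## 5 ScaleCal: replicable calibration without a shared resolution

> **Algorithm 1 (ScaleCal).** *Shared:* the score, $\alpha$, parameters $\zeta\ge3$ and $L>0$, and a seed giving independent $W,(U_j)_{j\in\mathbb Z}$, uniform on $[0,1)$. Level $j$ has width $\beta_j=e^{L(j+W)}$ and grid $G_j=\beta_j(U_j+\mathbb Z)$.
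>
> *An analyst with $n$ scores:*
> 1. Form $J=[S_{(k-r_n)},S_{(k+r_n)}]$, where $r_n=\lceil\zeta n\sigma_n\rceil$.
> 2. Find the smallest $j$ with $G_j\cap J=\varnothing$.
> 3. Return the first point of $G_j$ above $J$.
>
> If $J$ is a single point, return it. If an index is out of range or no level qualifies, return $+\infty$.

The interval $J$ is the classical distribution-free confidence interval for $q$. Its length supplies both the sample size and the local density, so neither has to be shared.

**Theorem 2 (Upper bound).** ScaleCal has the following properties.

**(i)** For every $n$, every seed and all exchangeable scores, its marginal coverage is at least $1-\alpha$.

**(ii)** At every regular $F$ it is $(\rho,\lambda)$-replicable, provided that

$$\rho L\ \ge\ \max\Big\{\frac4\zeta,\ \frac\ell2+\frac2\zeta\exp\Big(-\frac{\zeta^2}{2c_\lambda^2}\Big)\Big\}.$$

**(iii)** At every regular $F$, for all $M\ge1$ and $K>2\zeta M$,

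$$\liminf_n\mathbb P\big[p\le F(\tau_n)\le p+K\sigma_n\big]\ \ge\ \max\Big\{\frac{\log M-Me^{-L}}{L},\ 1-\frac{e^L}{M}\Big\}-2\bar\Phi(\zeta).$$

(Proof: Appendix B.)

When $\zeta/c_\lambda$ is large, the interval of an analyst with $\lambda n$ points usually lies inside that of an analyst with $n$ points. For nested intervals our disagreement bound depends only on the ratio of lengths, which gives the term $\ell/2$. Sampling noise enters only through the Gaussian tail for failure of nesting. This is why the optimal cost at fixed $\lambda$ contains $\log(1/\rho)$ and no factor $\rho^{-2}$.

## 6 Lower bounds: the exponent and the constant

**Theorem 3 (Lower bound).** Fix $\delta\in(0,1)$ and $\bar\lambda>1$, and let $1\le\lambda\le\bar\lambda$. Suppose a calibrator is $(\rho,\lambda)$-replicable and has width $K$ at every member of $\bigcup_a\mathcal Q_a$.

*(a)* If $\rho<(1-\delta)/4$, then $K\ge(1-\delta)/(4\rho)$.

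*(b)* As $\chi\to\infty$, uniformly in $\lambda$ and in the calibrator,

$$K^2\ \ge\ (8-o(1))\,c_\lambda^2\,\log\chi\;\lambda^{(1-\delta)/\rho}.$$

Both bounds persist if the band is replaced by $[p+b\sigma_n,\,p+(b+K)\sigma_n]$ for a fixed $b\in\mathbb R$. (Proof: Appendix C.)

Part (a) is the known equal-size order, restated under the pointwise requirements of Definition 1.

For part (b), we pass to a Gaussian location experiment and follow one output value as $t=\log n$ increases. Let $m(t)$ be the Lebesgue measure of the observations that produce it. The value is accurate on a parameter interval of length about $Ke^{-t/2}$, so it must eventually be abandoned. It cannot be adopted too early, because noise would blur the boundary of its region. Lemma 2 bounds its total contribution to accuracy by the disagreement it causes, with the sharp constant and with no assumption on the shape of $m$.

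**Corollary 1 (The cost of uncoordinated sizes).** Fix $\delta\in(0,1)$ and $\bar\lambda>1$. As $\chi\to\infty$, uniformly over $1<\lambda\le\bar\lambda$,

$$K_*^2=(8+o(1))\,\frac{\lambda+1}{(\sqrt\lambda-1)^2}\,\log\Big(\frac{\log\lambda}{\rho}\Big)\,\lambda^{(1-\delta)/\rho}.$$

For all $\rho\le\rho_0(\delta)$ and $1\le\lambda\le\bar\lambda$, with constants depending only on $\delta$ and $\bar\lambda$,

$$K_*^2\ \asymp\ \frac1{\rho^2}\cdot\frac{e^{(1-\delta)\chi}\log(2+\chi)}{(1+\chi)^2}.$$

ScaleCal attains both. (Proof: Appendix C.)

Thus the order $\rho^{-2}$ is achievable if and only if $\log\lambda=O(\rho)$. The cost is polynomial in $1/\rho$ if and only if $\log\lambda=O(\rho\log(1/\rho))$.

## 7 The seedless setting: an optimal three-element list

Say that a set of sample sizes *shares a list* $\mathcal L$ at $F$ if $\mathbb P[\tau_n\in\mathcal L]\ge1-\delta$ for each $n$ in the set. The list is deterministic and may depend on $F$ and on the set of sizes. For a single size, PRP prove that two elements are necessary and sufficient.

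**Theorem 4 (Three elements are necessary and sufficient).**

*(a)* Let $\delta<1/3$. Suppose that, for every $F\in\mathcal Q$ and $n\ge n_0$, the sizes $n$ and $n+1$ share a list of at most two thresholds, and

$$\mathbb P\big[|F(\tau_n)-p|\le\varepsilon_n\big]\ge1-\delta,\qquad\varepsilon_n\le\min(\alpha,1-\alpha)/8 .$$

Then $\varepsilon_N\ge(1-3\delta)\,\sigma_{n_0}/8$ for every $N\ge n_0$. In particular, $\varepsilon_n$ cannot tend to zero.

*(b)* Fix $\lambda\ge1$, and consider all continuous $F$ with a density in $[f_{\min},f_{\max}]\subset(0,\infty)$ on $[q-\Delta,q+\Delta]$. Put $\kappa=f_{\max}/f_{\min}$, let $b$ be the least even integer with $b\ge\sqrt\lambda$, and set

$$C=(1+5b^2)\Big(2+\sqrt{\log(2/\delta)/2}\Big).$$

There is a deterministic, marginally valid calibrator with the following properties, for every such $F$ and every $n\ge(C/(f_{\min}\Delta))^2$. All sizes in $[n,\lambda n]$ share a list of at most three thresholds, and

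$$\mathbb P\big[|F(\tau_n)-p|\le\kappa C/\sqrt n\big]\ge1-\delta .$$

(Proof: Appendix D.)

With two-element lists, the net number of passages from one output to another as $\theta$ varies is a winding number. It cannot change between $n$ and $n+1$, so the coarse jumps present at $n_0$ remain at every later size. A third element lets the grid be refined, with no exponential cost.

## 8 Discussion, limitations, and future work

The quadratic cost of replicable calibration depends on an agreed resolution. A protocol that lets the data choose the resolution keeps that cost only for sample sizes within a factor $1+O(\rho)$. This is consistent with the guarantees of PRP for a fixed grid, and it limits how far they can be extended.

Three limitations remain. First, the sharp constant takes $n\to\infty$ before $\chi\to\infty$, so it is not a numerical certificate at moderate parameters. Theorems 1, 2(i) and 4 are the finite-sample statements. Second, for bounded $\chi$ we determine $K_*$ only up to a constant factor. Third, like the sample lower bound of PRP, our lower bounds concern thresholds of a frozen score. They do not cover arbitrary set-valued procedures.

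# Appendix

## A Proof of Theorem 1

**Derivative bounds.** One observation from $P_\theta$ has Fisher information

$$\frac1{p-a+\theta}+\frac1{\alpha-a-\theta}\le\frac4p+\frac4\alpha=\frac4{p\alpha}.$$

For a possibly randomized rule on $n$ observations, let $u_v(\theta)$ be the probability of output $v$. It is a polynomial in $\theta$. Its derivative is the covariance of the output indicator with the likelihood score. Cauchy–Schwarz gives

$$|u_v'|\le\frac2{\sigma_n}\sqrt{u_v(1-u_v)},\qquad\sum_v|u_v'|\le\frac2{\sigma_n}.\tag{2}$$

The laws $P_\theta^{\otimes n}$ have likelihood ratios bounded uniformly in $\theta$. Hence only countably many $u_v$ are nonzero, and only finitely many ever exceed a given positive number.

**Proof.** Here $a=\min(\alpha,p)/2$. We may assume $\varepsilon<\gamma a/10$, since otherwise the conclusion holds.

Run the calibrator with one seed on independent samples of sizes $n_0,\dots,n_j$. All outputs agree with probability at least $1-j\rho$. Hence, for every $\theta$,

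$$\mathbb P_\theta\big[|F_\theta(\tau_{n_0})-p|\le\varepsilon\big]\ge\gamma .$$

Fix the seed, define $u_v$ at size $n_0$, and put $u_\circ=1-\sum_vu_v$. Two runs of size $n_0$ disagree with conditional probability

$$1-\sum_vu_v^2=u_\circ+\sum_vu_v(1-u_v).$$

By (1), the value $v$ is accurate on an interval of parameters of length at most $2\varepsilon$. Let $A_v\le2\varepsilon$ be the integral of $u_v$ over that interval, and let $B_v=\int_\Theta u_v(1-u_v)$. There are three cases.

* If $\max u_v\le3/4$, then $A_v\le4B_v$.
* If $\max u_v>3/4$ and $\min u_v\le1/4$, then (2) gives
$$B_v\ge\frac{\sigma_{n_0}}2\int_{1/4}^{3/4}\sqrt{u(1-u)}\,du\ge\frac{\sigma_{n_0}}{10},$$
so $A_v\le(20\varepsilon/\sigma_{n_0})B_v$.
* At most one value has both $\max u_v>3/4$ and $\min u_v>1/4$, because the probabilities sum to at most one.

The remaining outputs contribute at most $\int_\Theta u_\circ$ to accuracy. Summing and averaging over the seed yields

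$$\gamma a\le\max\{4,\,20\varepsilon/\sigma_{n_0}\}\,\rho a+2\varepsilon .$$

Since $2\varepsilon<\gamma a/5$ and $4\rho<4\gamma/5$, we obtain $20\varepsilon\rho/\sigma_{n_0}\ge4\gamma/5$. ∎

## B Proofs for Section 5

Write $\operatorname{rd}(J)$ for the result of steps 2 and 3 on a fixed compact interval $J$ of positive length. It exists almost surely: levels with $\beta_j\le|J|$ meet $J$, and by Borel–Cantelli all sufficiently high levels miss it.

**Lemma 1 (Multiscale collision).** If $J^*$ is the convex hull of $J\cup J'$, then

$$\mathbb P[\operatorname{rd}(J)\ne\operatorname{rd}(J')]\le\frac1L\log\frac{|J^*|^2}{|J|\,|J'|}.\tag{3}$$

For every $M\ge1$,

$$\mathbb P\big[\operatorname{rd}(J)\le\min J+M|J|\big]\ge\max\Big\{\frac{\log M-Me^{-L}}L,\ 1-\frac{e^L}M\Big\}.\tag{4}$$

*Proof.* Given $W$, level $j$ misses an interval $I$ with probability $(1-|I|/\beta_j)_+$. For $g\ge0$ we have $\mathbb E\sum_jg(\beta_j)=L^{-1}\int_0^\infty g(\beta)\,d\beta/\beta$. For $I\subseteq I'$, the expected number of levels that miss $I$ and meet $I'$ is therefore

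$$\frac1L\int_0^\infty\Big[\Big(1-\frac{|I|}\beta\Big)_+-\Big(1-\frac{|I'|}\beta\Big)_+\Big]\frac{d\beta}\beta=\frac1L\log\frac{|I'|}{|I|}.\tag{5}$$

Apply (5) to $J\subseteq J^*$ and to $J'\subseteq J^*$. If both counts are zero, the same levels miss all three intervals, and the outputs agree. This proves (3).

For (4), put $I'=[\min J,\min J+M|J|]$, and let $j_1$ be the lowest level with $\beta_{j_1}>|J|$. The event in (4) occurs if level $j_1$ misses $J$ and meets $I'$. No lower level misses $J$. The expected number of higher levels meeting $I'$ is at most

$$\frac1L\int_{|J|e^L}^\infty\frac{M|J|}{\beta^2}\,d\beta=\frac{Me^{-L}}L .$$

Subtracting this from (5) gives the first bound.

The highest level with $\beta_j\le M|J|$ has $\beta_j>M|J|e^{-L}$, so it misses $J$ with probability at least $1-e^L/M$. In that event the selected cell contains $J$ and has length at most $M|J|$. This gives the second bound. ∎

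### Proof of Theorem 2

*(i)* The output is always $+\infty$ or at least $S_{(k)}$.

*Limit of the interval.* The variables $F(S_{(i)})$ are uniform order statistics, so $(F(S_{(k-r_n)})-p)/\sigma_n\Rightarrow Z-\zeta$. The spacing $F(S_{(k+r_n)})-F(S_{(k-r_n)})$ has law $\mathrm{Beta}(2r_n,n+1-2r_n)$, so it equals $2\zeta\sigma_n(1+o_P(1))$. With $f$ the density of $F$, the delta method gives

$$f(q)\,(J-q)/\sigma_n\ \Rightarrow\ [Z-\zeta,Z+\zeta].\tag{6}$$

*(ii)* It suffices to consider sequences with $n/n'\to y^2$, where $y\in[\lambda^{-1/2},1]$. On the scale of (6), the two intervals converge jointly to $[Z-\zeta,Z+\zeta]$ and $y[Z'-\zeta,Z'+\zeta]$. Their hull has length

$$2\zeta+\big(|Z-yZ'|-\zeta(1-y)\big)_+ .$$

The right side of (3), truncated at one, is bounded, continuous and invariant under a common affine map. Put $\omega=\sqrt{1+y^2}$. Using $\log(1+x)\le x$, the limiting mismatch probability is at most $h(y)/L$, where

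$$h(y)=\log\frac1y+\frac2\zeta\,\mathbb E\big(\omega Z-\zeta(1-y)\big)_+ .$$

Let $z(y)=\zeta(1-y)/\omega$, which decreases in $y$. The expectation above is at most $\omega\,\phi(z(y))$.

If $z(y)\le1$, then $1-y\le\sqrt2/\zeta$. Since $\zeta\ge3$,

$$h(y)\le\frac{1-y}y+\frac{2\sqrt2\,\phi(0)}\zeta\le\frac4\zeta .$$

On the range where $z(y)\ge1$,

$$h'(y)=-\frac1y+2\bar\Phi(z(y))+\frac{2y\,\phi(z(y))}{\omega\zeta}<0 .$$

There $h$ is largest at $y=\lambda^{-1/2}$, where $z(y)=\zeta/c_\lambda$. Its value is at most $\ell/2+(2/\zeta)\exp(-\zeta^2/(2c_\lambda^2))$.

*(iii)* By (6), $\mathbb P[q\in J]\to1-2\bar\Phi(\zeta)$. If $q\in J$ and the event in (4) occurs, then

$$p\le F(\tau_n)\le F(q+M|J|)=p+2\zeta M\sigma_n(1+o_P(1)).$$

A union bound completes the proof. ∎

## C Proofs for Section 6

A *profile* is a bounded measurable function $m:\mathbb R\to[0,\infty)$ with bounded support. Put

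$$\sigma(t)=e^{-t/2},\qquad\omega(t,h)=\sqrt{\sigma(t)^2+\sigma(t+h)^2}.$$

For numbers $m,m'\ge0$ and $\omega>0$, define

$$\mathsf d(m,m',\omega)=\frac{|m-m'|}2+\mathbb E\min\Big\{\Big(\omega|Z|-\frac{|m-m'|}2\Big)_+,\ m\wedge m'\Big\}.\tag{7}$$

This is $(m+m')/2$ minus the expected overlap of two intervals of lengths $m,m'$ whose centers differ by $\omega Z$. Since $\mathbb P[|Z|\ge1/2]\ge1/2$,

$$\frac{m+m'}2\ \ge\ \mathsf d(m,m',\omega)\ \ge\ \mathbb E\min\Big\{\omega|Z|,\frac{m+m'}2\Big\}\ \ge\ \frac{\min\{\omega,m'\}}4 .\tag{8}$$

For a profile $m$, let

$$D_h(m)=\int\mathsf d\big(m(t),m(t+h),\omega(t,h)\big)\,dt .$$

### C.1 An inequality for one output value

**Lemma 2 (Profile inequality).** For every $\bar\ell>0$ and $\eta\in(0,1)$ there is $T_0$ with the following property. Let $T\ge T_0$ and $0<\ell\le\bar\ell$, and put

$$\lambda=e^\ell,\qquad z=(1-\eta)\sqrt{2\log T},\qquad K=2zc_\lambda e^{T/2}.$$

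Then every profile satisfies

$$\ell\int\min\{m(t),K\sigma(t)\}\,dt\ \le\ (T+\eta)\,D_\ell(m)+\frac\eta\ell\int_0^\ell D_h(m)\,dh .$$

*Proof.* Asymptotic notation refers to $T\to\infty$ and is uniform in $\ell$, $m$ and $t$. We take $T$ large enough that $z\ge1$. Put

$$y=e^{-\ell/2},\qquad\zeta=zc_\lambda,\qquad\psi=\mathbb P[|Z|>z+1]=T^{-(1-\eta)^2+o(1)}.$$

Note that $c_\lambda=\sqrt{1+y^2}/(1-y)$ and $\ell/(1-y)=O(1)$. We will compare $m$ with a multiple of a translate of

$$G(u)=\min\big\{(1-e^{-u/2})_+,\ e^{(T-u)/2}\big\}.$$

**Step 1: one arithmetic progression.** Fix $t$ and write

$$m_j=m(t+j\ell),\qquad\Delta_j=m_{j+1}-m_j,\qquad\omega_j=\omega(t+j\ell,\ell),\qquad\mu=\max_jm_j .$$

Assume $\mu>0$. Split $d_j:=\mathsf d(m_j,m_{j+1},\omega_j)=|\Delta_j|/2+e_j$ as in (7), and let $E=\sum_jd_j-\mu$. The sequence $(m_j)$ starts and ends at zero, so its total variation is at least $2\mu$. Therefore

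$$E\ge0,\qquad\sum_j|\Delta_j|\le2\mu+2E,\qquad\sum_je_j\le E.\tag{9}$$

Set $u_j=t+j\ell+2\log(\mu/(2\zeta))$. Then

$$2z\omega_j=(1-y)\,\mu e^{-u_j/2},\qquad K\sigma(t+j\ell)=\mu e^{(T-u_j)/2}.\tag{10}$$

The set $\mathcal I=\{j:T/3\le u_j\le2T/3\}$ has at least $T/(4\ell)$ elements. Let $\Lambda$ be the average of $\mu-m_j$ over $\mathcal I$, and choose $j_*\in\mathcal I$ with $m_{j_*}\ge\mu-\Lambda$.

**Step 2: an early rise is costly.** We claim that, for every $j<j_*$,

$$m_j\le\mu(1-e^{-u_j/2})_++B,\qquad B:=\mu e^{-T/6}+\Lambda+\frac{4z}\psi E.\tag{11}$$

Suppose first that $m_i\le E/\psi$ for some $i\in[j,j_*]$. The variation along $0,m_j,m_i,m_{j_*},0$ is at least $2m_j+2m_{j_*}-2m_i$. By (9), $m_j\le\Lambda+E+E/\psi\le B$.

Suppose instead that $m_i>E/\psi$ throughout $[j,j_*]$. If $j\le i<j_*$ and $|\Delta_i|<2z\omega_i$, restricting the expectation in (7) to $|Z|>z+1$ gives

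$$e_i\ge\psi\min\{\omega_i,m_i,m_{i+1}\}.$$

Since $e_i\le E$, this minimum must be $\omega_i$. Hence every $i\in[j,j_*)$ satisfies $2z\omega_i\le|\Delta_i|+2ze_i/\psi$.

We sum over this range. By (10), the left sides sum to $\mu(e^{-u_j/2}-e^{-u_{j_*}/2})$. By (9), the $|\Delta_i|$ sum to at most $2\mu+2E-m_j-m_{j_*}$. Thus

$$\mu e^{-u_j/2}-\mu e^{-T/6}\le\mu-m_j+\Lambda+2E+2zE/\psi,$$

which proves (11).

**Step 3: summing along the progression.** We treat three ranges of $u_j$.

*The range $u_j\le0$.* Let $j_0$ be its last index. By (11), $m_{j_0}\le B$. The variation after $j_0$ is at least $2m_{j_*}-m_{j_0}$. So (9) gives

$$\sum_{i<j_0}d_i\le2E+\Lambda+B/2\le2B .$$

For $j\le j_0$, (10) gives $\omega_{j-1}\ge(1-y)\mu/(2z)$. Since $m_j\le\mu$, (8) yields $d_{j-1}\ge(1-y)m_j/(8z)$. Hence $\ell\sum_{j\le j_0}m_j=O(zB)$.

*The range $0<u_j\le\log T$.* Here (11) gives $m_j\le\mu G(u_j)+B$. There are at most $1+(\log T)/\ell$ such indices.

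*The range $u_j>\log T$.* Using $m_j\le\mu$ and (10),

$$\min\{m_j,K\sigma(t+j\ell)\}\le\mu G(u_j)+\mu e^{-u_j/2}-(\mu-m_j)\mathbf 1\{j\in\mathcal I\}.$$

After summation and multiplication by $\ell$, the second term contributes $O(\mu T^{-1/2})$. The third subtracts at least $T\Lambda/4$.

The errors from the first two ranges total

$$O(B\log T)=o(1)\,\mu+o(T)\,\Lambda+o(T)\,E,$$

because $(z/\psi)\log T=o(T)$. With $\Gamma(u)=\ell\sum_jG(u+j\ell)$, we conclude that for large $T$

$$\ell\sum_j\min\{m_j,K\sigma(t+j\ell)\}\le\mu\,\Gamma(u_0)+o(1)\,\mu+TE-\frac T8\Lambda.\tag{12}$$

**Step 4: averaging over progressions.** Regard $\mu,E,\Lambda$ as $\ell$-periodic functions of $t$, with $E=\Lambda=0$ where $\mu=0$. By definition,

$$\int_0^\ell(\mu+E)\,dt=D_\ell(m).\tag{13}$$

The function $\Gamma$ is $\ell$-periodic with mean $\bar G=\int G\le T+2e^{-T/2}$. Since $G$ has total variation at most two, $|\Gamma-\bar G|\le2\ell$. Also $|G'(u)|\le e^{-|u|/2}+e^{-|u-T|/2}$ almost everywhere, so $\Gamma$ is $O(1)$-Lipschitz. Define

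$$H(w,t)=w\big[\Gamma\big(t+2\log(w/(2\zeta))\big)-\bar G\big],\qquad H(0,t)=0 .$$

Then $H$ is $C_0$-Lipschitz in $w\ge0$ with $C_0=O(1)$, and $\int_0^\ell H(w,t)\,dt=0$ for each fixed $w$. Subtract $H(\mu(t'),t)$ and average over $t'$ to get

$$\int_0^\ell H(\mu(t),t)\,dt\le\frac{C_0}\ell\int_0^\ell\!\!\int_0^\ell|\mu(t)-\mu(t')|\,dt\,dt'=\frac{2C_0}\ell\int_0^\ell\!\!\int_0^\ell\big(\mu(t)-\mu(t+h)\big)_+\,dt\,dh .$$

Now $\mu(t+h)$ is at least the average of $m(t+h+j\ell)$ over the set $\mathcal I$ belonging to $t$. Therefore

$$\big(\mu(t)-\mu(t+h)\big)_+\le\Lambda(t)+\frac{4\ell}T\sum_j|m(t+j\ell)-m(t+h+j\ell)| .$$

By (7), the last sum integrates over $t\in[0,\ell]$ to at most $2D_h(m)$. Thus

$$\int_0^\ell H(\mu(t),t)\,dt\le2C_0\int_0^\ell\Lambda\,dt+\frac{16C_0}T\int_0^\ell D_h(m)\,dh.\tag{14}$$

Finally, integrate (12) over $t\in[0,\ell]$, writing $\mu\Gamma(u_0)=\mu\bar G+H(\mu,t)$, and apply (13) and (14). For large $T$ the terms in $\Lambda$ have a nonpositive sum, and $16C_0/T\le\eta/\bar\ell$. This gives the lemma. ∎

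### C.2 From calibrators to profiles

**Lemma 3 (Gaussian reduction).** Let the calibrator satisfy the hypotheses of Theorem 3, and let $K'>K$. Let $\ell'=0$ or $0<\ell'<\ell$. Suppose $\nu$ is a finite measure on $[0,\ell']$, of mass $|\nu|\ge1$, such that every profile satisfies

$$\int\min\{m(t),K'\sigma(t)\}\,dt\le\int D_h(m)\,\nu(dh).\tag{15}$$

Then $1-\delta\le\rho|\nu|$.

*Proof.* **Step 1: a Gaussian observation.** In $\mathcal Q_a$, put

$$w=\frac{p-a+\theta}{1-2a},\qquad\vartheta=2\sqrt{1-2a}\,\arcsin\sqrt w,$$

and let $\Xi$ be the range of $\vartheta$. As $a\to0$, $d\vartheta/d\theta\to(p\alpha)^{-1/2}$ uniformly. Fix $a$ so small that $K\sqrt{p\alpha}\;d\vartheta/d\theta\le K'$.

Use the sample size $n(t)=\lceil e^t\rceil$. For large $t$, (1) shows that each output value has coverage in the required band on a set of $\vartheta$ of length at most $K'\sigma(t)$. This holds for the shifted bands of Theorem 3 as well. Also $n(t+h)\le\lambda n(t)$ for all $h\in[0,\ell']$ and large $t$.

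Let $N_0$ count the scores outside the middle interval, and $N_1$ those in the left interval. This pair is sufficient. We have $N_0\sim\mathrm{Bin}(n,1-2a)$, whose law is free of $\theta$, and $N_1\mid N_0\sim\mathrm{Bin}(N_0,w)$. With an independent uniform $U$ on $[0,1)$, set

$$X=2\sqrt{1-2a}\,\arcsin\sqrt{(N_1+U)/(N_0+1)} .$$

By the de Moivre–Laplace local limit theorem, a change of variables and Scheffé's lemma, the law of $(N_0,X)$ is within $o(1)$ in total variation of

$$\mathrm{Bin}(n(t),1-2a)\otimes\mathcal N(\vartheta,\sigma(t)^2)$$

as $t\to\infty$, for each $\theta$. The pair $(N_0,X)$ determines $N_1$, and the sample can then be regenerated without knowing $\theta$.

We may therefore replace the calibrator by one that observes $X\sim\mathcal N(\vartheta,\sigma(t)^2)$ and uses private randomness. Accuracy and mismatch probabilities change by $o(1)$.

**Step 2: one seed.** Fix the seed. Let $\mathrm{Acc}(t)$ be the probability of coverage in the band, and $\mathrm{Mis}(t,h)$ the probability of disagreement between times $t$ and $t+h$. Both are integrated over $\vartheta\in\Xi$. Define

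$$\varphi_{v,t}(x)=\mathbf 1\{x\in\Xi\}\,\mathbb P[\text{output }v\text{ at time }t\mid X=x],\qquad m_v(t)=\int\varphi_{v,t}(x)\,dx .$$

These depend on $t$ only through $n(t)$, so only countably many $m_v$ are not identically zero. Put $m_\circ(t)=|\Xi|-\sum_vm_v(t)\ge0$.

The event $X\notin\Xi$ has probability with integral $O(\sigma(t))$ over $\Xi$. The event that $X\in\Xi$ and the output is $v$ has probability with integral $m_v(t)$ over $\vartheta\in\mathbb R$. The corresponding integral for outputs outside the countable set is $m_\circ(t)$. Therefore

$$\mathrm{Acc}(t)\le\sum_v\min\{m_v(t),K'\sigma(t)\}+m_\circ(t)+O(\sigma(t)).\tag{16}$$

Given the seed, the two outputs are independent, so they can agree only at atoms. Let $g$ be the density of $\mathcal N(0,\omega(t,h)^2)$. Extending the integral over $\vartheta$ to $\mathbb R$ gives

$$|\Xi|-\mathrm{Mis}(t,h)\le\sum_v\iint\varphi_{v,t}(x)\,g(x-x')\,\varphi_{v,t+h}(x')\,dx\,dx'+O(\sigma(t)).$$

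Riesz's inequality states that such a double integral does not decrease when its three nonnegative factors are replaced by their symmetric decreasing rearrangements (Lieb and Loss, 2001, Theorem 3.7). The convolution of two symmetric decreasing functions is symmetric decreasing. Among $[0,1]$-valued functions with a given integral, the indicator of a centered interval has the largest integral against a symmetric decreasing function.

We may thus replace each $\varphi$ in turn by such an indicator. The double integral becomes the expected overlap described after (7). Hence

$$\mathrm{Mis}(t,h)\ge\sum_v\mathsf d\big(m_v(t),m_v(t+h),\omega(t,h)\big)+\frac{m_\circ(t)+m_\circ(t+h)}2-O(\sigma(t)).\tag{17}$$

**Step 3: averaging over sizes.** Fix a large $t_0$, and let $\tilde m_v$ equal $m_v$ on $[t_0,t_1]$ and zero elsewhere. By (8) and $\sum_vm_v\le|\Xi|$, the two cuts contribute at most $\ell'|\Xi|$ to $\sum_vD_h(\tilde m_v)$. Integrating (17) gives

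$$\sum_vD_h(\tilde m_v)+\int_{t_0}^{t_1}m_\circ\le\int_{t_0}^{t_1}\mathrm{Mis}(t,h)\,dt+O(1),$$

uniformly in $t_1$, $h$ and the seed. Apply (15) to each $\tilde m_v$, and use (16) and $|\nu|\ge1$:

$$\int_{t_0}^{t_1}\mathrm{Acc}(t)\,dt\le\int\!\!\int_{t_0}^{t_1}\mathrm{Mis}(t,h)\,dt\,\nu(dh)+O(1).$$

Take expectations over the seed. Fatou's lemma in $\vartheta$ and Definition 1 give

$$\liminf_t\mathbb E\,\mathrm{Acc}(t)\ge(1-\delta)|\Xi|,\qquad\limsup_t\sup_{h\le\ell'}\mathbb E\,\mathrm{Mis}(t,h)\le\rho|\Xi| .$$

Divide by $(t_1-t_0)|\Xi|$ and let $t_1\to\infty$. ∎

### C.3 Proof of Theorem 3

*(a)* By (8),

$$\min\{m,K'\sigma\}\le4\max\{1,K'\}\,\mathsf d(m,m,\sqrt2\sigma).$$

Apply Lemma 3 with a mass $4\max\{1,K'\}$ at zero. It gives $1-\delta\le4\rho\max\{1,K'\}$ for every $K'>K$. Since $4\rho<1-\delta$, the claim follows.

*(b)* Fix $\eta\in(0,1)$, take $\ell'\in(\ell/2,\ell)$, and put

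$$T=(1-\delta)\ell'/\rho-3\eta,\qquad K'=2(1-\eta)\sqrt{2\log T}\;c_{e^{\ell'}}\,e^{T/2}.$$

For large $\chi$ we have $T\ge\max\{T_0,\log\bar\lambda\}$. Lemma 2 at lag $\ell'$ then gives (15) for a measure with

$$1\le|\nu|=\frac{T+2\eta}{\ell'}<\frac{1-\delta}\rho .$$

By Lemma 3, $K'>K$ is impossible. Letting $\ell'\uparrow\ell$ yields

$$K^2\ge8(1-\eta)^2e^{-3\eta}\,c_\lambda^2\,\log\big((1-\delta)\chi-3\eta\big)\,\lambda^{(1-\delta)/\rho}.$$

The required size of $\chi$ depends only on $\eta$, $\delta$ and $\bar\lambda$, and $\eta$ is arbitrary. ∎

### C.4 Proof of Corollary 1

Fix $\eta>0$. For large $\chi$, apply Theorem 2 with

$$z=\sqrt{2\log\chi},\qquad\zeta=c_\lambda z,\qquad L=\frac\chi2+\frac1z,\qquad M=e^{(1-\delta)L+\eta}.$$

We have $c_\lambda\ge1$ and $1/c_\lambda\le\ell/2$. For $z\ge4$ it follows that

$$\frac4\zeta\le\frac\ell2,\qquad\frac2\zeta e^{-z^2/2}\le\frac\rho z .$$

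So part (ii) of Theorem 2 applies. The lower bound in part (iii) is at least

$$1-\delta+\frac{\eta-e^{\eta-\delta L}}L-2\bar\Phi(z).$$

Since $2\bar\Phi(z)\le1/(z\chi)=o(1/L)$, this is at least $1-\delta$ for large $\chi$. Hence

$$K_*^2\le4\zeta^2M^2=8e^{2\eta+2(1-\delta)/z}\,c_\lambda^2\,\log\chi\;\lambda^{(1-\delta)/\rho}.$$

Together with Theorem 3(b), this proves the first assertion. Because $c_\lambda\asymp1/\ell$, it also proves the second for $\chi\ge\chi_0(\delta,\bar\lambda)$.

For $\chi\le\chi_0$, take

$$\zeta=4/\rho,\qquad L=1+\chi/2,\qquad M=2e^L/\delta .$$

Part (ii) again applies. Part (iii) gives probability at least $1-\delta$ once $2\bar\Phi(4/\rho)\le\delta/2$. Thus $K_*\le16e^{1+\chi_0/2}/(\delta\rho)$, which matches Theorem 3(a). ∎

## D Proof of Theorem 4

**Part (a).** Here $a=\min(\alpha,p)/2$, so $\varepsilon_n\le a/4$. Fix $N\ge n_0$. For integers $n\in[n_0,N]$, let $u_v(\theta,n)=\mathbb P_\theta[\tau_n=v]$ and

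$$\pi_v(\theta,n)=\frac{(u_v(\theta,n)-\delta)_+}{\sum_{v'}(u_{v'}(\theta,n)-\delta)_+}.$$

A list of at most two values carries mass at least $1-\delta$, so the denominator is at least $1-3\delta>0$. A value with $\pi_v>0$ has probability greater than $\delta$. It therefore belongs to every list for that size, and it is accurate. By (1),

$$\pi_v(\theta,n)>0\quad\Longrightarrow\quad|v-(p-\theta)|\le\varepsilon_n.\tag{18}$$

By Appendix A, only a finite set $V$ of values ever receives positive weight.

Interpolate $\pi$ linearly between consecutive integers $n$. Consecutive sizes share a two-element list, so the interpolated vector has at most two nonzero entries. Thus $\pi$ maps $\Theta\times[n_0,N]$ continuously into the complete graph on $V$, viewed as the union of the edges of a simplex.

For an edge $e=\{v<v'\}$, define a map $g_e$ from this graph to $\mathbb R/\mathbb Z$. Set $g_e(\pi)=\pi_{v'}\bmod1$ on $e$, and $g_e=0$ elsewhere. It vanishes at both ends of $e$, so it is continuous.

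Take $c\in(p-a/4,p+a/4)\setminus V$. By (18), all weight lies above $c$ at $\theta=-a/2$ and below $c$ at $\theta=a/2$, for every $n$. If $e$ straddles $c$, then $g_e\circ\pi$ vanishes on both of these sides. Hence $\theta\mapsto g_e(\pi(\theta,n))$ is a loop, and its winding number $I_e$ does not depend on $n$.

Everywhere on the graph,

$$\sum_{v>c}\pi_v\equiv\sum_{e\text{ straddling }c}g_e(\pi)\pmod1 .$$

The left side moves continuously from one to zero as $\theta$ crosses $\Theta$. So the winding numbers of the edges straddling $c$ sum to $-1$.

Let $\mathcal E$ be the set of edges that straddle some such $c$ and have $I_e\ne0$. Their intervals $[v,v']$ cover all but finitely many points of an interval of length $a/2$. At size $N$, the path $\pi(\cdot,N)$ must enter the interior of each edge in $\mathcal E$. By (18), each such edge has $v'-v\le2\varepsilon_N$. Therefore

$$a/2\le2\varepsilon_N|\mathcal E| .$$

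It remains to count $\mathcal E$, which we do at size $n_0$. By (2), the path $\pi(\cdot,n_0)$ has $\ell_1$-speed at most $4/((1-3\delta)\sigma_{n_0})$. It traverses every edge in $\mathcal E$ completely, and each edge has $\ell_1$-length two. Hence

$$|\mathcal E|\le\frac{2a}{(1-3\delta)\sigma_{n_0}} .$$

The last two displays give $\varepsilon_N\ge(1-3\delta)\sigma_{n_0}/8$.

**Part (b).** Put $c_0=2+\sqrt{\log(2/\delta)/2}$ and $\beta_i=5c_0b^{1-i}/f_{\min}$. If $b^{2i}\le n<b^{2i+2}$, round $S_{(k)}$ upward to the grid $\beta_i(\mathbb Z+\tfrac12)$. Return $+\infty$ if $k>n$. This rule is marginally valid.

Let $n\ge(C/(f_{\min}\Delta))^2$. Since $f_{\min}\Delta\le\alpha$, we have $k\le n$. By the Dvoretzky–Kiefer–Wolfowitz inequality and $|k/n-p|\le2/n$, with probability at least $1-\delta$,

$$|F(S_{(k)})-p|\le c_0/\sqrt n<f_{\min}\Delta .$$

On this event the lower density bound gives

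$$|S_{(k)}-q|\le\frac{c_0}{f_{\min}\sqrt n}.\tag{19}$$

Also $\beta_i\le5c_0b^2/(f_{\min}\sqrt n)$. So $|\tau_n-q|\le C/(f_{\min}\sqrt n)\le\Delta$, and the upper density bound gives the stated accuracy.

Since $\lambda\le b^2$, every size in $[n,\lambda n]$ uses grid $i$ or grid $i+1$. By (19) at that size, its unrounded threshold lies with probability at least $1-\delta$ in the window

$$[q-\beta_{i+1}/5,\ q+\beta_{i+1}/5].$$

Because $b$ is even, grid $i$ is contained in $\beta_{i+1}\mathbb Z$. The two grids are therefore disjoint, and distinct points of their union are at least $\beta_{i+1}/2$ apart. The window contains at most one of these points. Upward rounding maps the window to one value on one grid and to at most two values on the other. These at most three values form the shared list. ∎
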